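# A quadratic reduction from stochastic parity games to simple stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Fijalkow reduced 2-player parity games to simple stochastic games by letting every move stop the play with a small probability. Berthon, Katoen and Zhou extended this gadget to stochastic parity games. Consider a game with $n$ vertices, $m$ edges and $d$ priorities, whose rational transition probabilities have $L$ bits of denominators in total, and write all probabilities as fractions in binary. We show that the gadget needs $\Omega(ndL)$ bits in the worst case, if $d\ge3$ and its stopping probabilities depend only on the priority and on $n,d,L$. We give a new direct reduction of size $O(m\log n+n(L+d\log n))$, which is at most quadratic in the input. The values and optimal strategies of the parity game can be read off the resulting game. The size is optimal up to a constant factor among local reductions, which replace each vertex by a single-entry gadget determined by the type of the vertex and by $n,d,L$.

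**Keywords.** *Stochastic parity games, simple stochastic games, size of reductions.*

## 1 Introduction

**Stochastic games.** Two players, Eve and Adam, move a token on a finite graph. Each vertex belongs to one of them or to chance. In a *parity game* the vertices carry priorities, and Eve wants the least priority that recurs forever to be even. In a *simple stochastic game* [9] she only wants to reach a target. A reduction between the two lets a reachability solver handle $\omega$-regular specifications.

**Known reductions.** The classical route passes through mean-payoff and discounted games, both for 2-player arenas [12, 14] and for stochastic ones [1, 5]. Chatterjee and Fijalkow [4] gave a direct reduction for 2-player arenas. On entering a vertex, the play stops with a probability depending on its priority, and the parity of that priority decides the winner. We call this the *plain gadget*. They left stochastic arenas open. Hahn et al. [11] proved such a reduction correct in the limit, and Berthon, Katoen and Zhou [3] showed that probabilities of polynomial length suffice.

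Recent preprints, building on a search procedure of OpenAI, give polynomial-time algorithms for these games [2, 8]. The exponents are large: for instance, [8] solves 2-player parity games in $O(m+n^{40}(d+1))$ operations. The remaining question about reductions is therefore how small an explicit one can be.

**Counting bits.** The size $O(m\log n)$ stated in [4] charges $O(\log n)$ bits for a probability $2^{-j}$, so it counts only the exponent. With probabilities written as fractions, the same arenas take $\Theta(mn)$ bits in the worst case. We use fractions throughout. This also reflects the cost in Condon's fair-coin model, where $2^{-j}$ is simulated by $j$ vertices.

On stochastic arenas the plain gadget is more expensive. One priority may be visited $2^L$ times less often than the next, so about $L$ further bits are needed for each priority, at each vertex.

**Our results.** We make the costs of chance and of priorities add up instead of multiplying.

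1. A stochastic parity game with rational probabilities reduces directly to a stopping simple stochastic game of size
$$O\big(m\log n+n(L+d\log n)\big).$$
The reduction preserves the decision problem and yields exact values and optimal strategies (Theorem 3).
2. The plain gadget needs $\Omega(ndL)$ bits when $d\ge3$ and its probabilities depend only on the priority and on $n,d,L$ (Theorem 4). For games with fair coins, the worst case thus drops from $\Omega(n^3)$ to $O(n^2\log n)$.
3. For $d\ge2$, our bound is optimal up to a constant factor among local reductions (Theorem 5). Their gadgets may contain any arrangement of vertices of both players and of chance.

On 2-player arenas our size is $O(m\log n+nd\log(2+n/d))$, and it is $O(m\log n)$ if only exponents are counted. So the main theorem of [4] is a special case. On stochastic arenas the saving is in bits, not in vertices: we spend $O(d)$ vertices on each random vertex. We claim no lower bound for reductions that are not local.

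The construction uses the stopping coins of [4]. It also uses, in the form of an auction, the gadget of Chatterjee, Jurdziński and Henzinger [6], which hands the move at a random vertex to one of the players. That gadget preserves only almost-sure winning. We add two moves to make it quantitative. Either player may pay a fee to insist on the true random draw, and either player may resign and keep a winning chance of $1/4$. The parameter $L$ then enters only through the fee, and consecutive priorities need only differ by a factor $O(n)$.

## 2 Definitions

**Arenas.** A stochastic arena $G$ is a finite directed graph $(V,E)$ without dead ends, with a partition $(V_E,V_A,V_R)$ of $V$ into vertices of Eve, of Adam and of chance. Each $v\in V_R$ has a rational distribution $\delta(v)$ whose support is its set of successors. We put $n=|V|\ge2$, $m=|E|$ and $r=|V_R|$. The arena is *2-player* if $r=0$.

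**Size.** Logarithms are in base 2. Up to a constant factor, $\mathrm{size}(G)$ is $m\log n$ plus the total binary length of the numerators and denominators in $\delta$. Let $D_v$ be the least common denominator of $\delta(v)$, and let
$$L=\Big\lceil\sum_{v\in V_R}\log D_v\Big\rceil .$$
Thus $L=O(\mathrm{size}(G))$, and $L\le n$ if all probabilities are $1/2$. Any upper bound on $L$ can be used in its place.

**Objectives.** Given $p:V\to\{1,\dots,d\}$, the parity objective consists of the infinite paths whose least priority occurring infinitely often is even. After renumbering we may assume $d\le n+1$. We write $n_i$ for the number of vertices of priority $i$. The *player of* an integer $i$ is Eve if $i$ is even, and Adam otherwise.

A simple stochastic game has two absorbing vertices, the *sinks* $v_{\rm win}$ and $v_{\rm lose}$, and Eve's objective is to reach $v_{\rm win}$. It is *stopping* if a sink is reached almost surely, however the players behave.

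**Strategies and values.** A strategy picks a successor after each history ending in a vertex of its player. It is *memoryless* if it looks only at that last vertex. The value of $v$ is the supremum over Eve's strategies of the infimum over Adam's strategies of the probability of her objective from $v$.

The decision problem asks whether this value is at least $1/2$. Another rational threshold is handled by adding an initial random vertex and two absorbing ones, which increases $L$ by about the length of the threshold.

The *local equations* of a simple stochastic game assign $1$ to $v_{\rm win}$ and $0$ to $v_{\rm lose}$. To a vertex of Eve, of Adam or of chance they assign respectively the maximum, the minimum or the $\delta$-average over its successors.

**Theorem 1 (Memoryless determinacy [7, 9, 13]).** *Finite stochastic games with parity or reachability objectives are determined, also when the probabilities are real. Each player has a memoryless strategy that is optimal from all vertices. The value vector of a simple stochastic game is the least nonnegative solution of its local equations.*

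We also need a bound on denominators, of a kind that goes back to [9].

**Property 1.** *Under memoryless strategies, the probability of a reachability or parity objective is a fraction with denominator at most $\prod_{v\in V_R}D_v\le2^L$. Hence so is every value.*

*Proof.* In a finite Markov chain, the parity objective amounts to reaching certain bottom components, so we consider reachability. Let $Q$ be the transition matrix restricted to the non-target vertices that can reach the target. Its spectral radius is below $1$, and the nontrivial probabilities solve a linear system with matrix $I-Q$. Multiplying the row of each random vertex $v$ by $D_v$ makes the system integral. Since
$$\det(I-Q)=\exp\Big(-\sum_{k\ge1}\mathrm{tr}(Q^k)/k\Big)\in(0,1],$$
Cramer's rule gives the claim. ∎

## 3 A direct reduction

Fix a stochastic parity game on $G$, and let $\nu$ be its value vector. We build a simple stochastic game $\mathfrak R(G)$ whose values are close to $\frac14+\frac\nu2$.

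**Construction of the arena.** The construction depends on rationals $1>P_0>P_1>\dots>P_{d+1}>0$. For $t\in[0,1]$ put
$$\mathrm{up}_i(t)=(1-P_i)\,t+P_i,\qquad \mathrm{down}_i(t)=(1-P_i)\,t .$$
Let $\lambda_i$ be $\mathrm{up}_i$ for even $i$, and $\mathrm{down}_i$ for odd $i$.

We specify $\mathfrak R(G)$ by its local equations. Each maximum below is a vertex of Eve, each minimum is a vertex of Adam, and each convex combination is a random vertex. The constants $1$ and $0$ are the sinks, and $\frac14,\frac34$ are random vertices leading to the sinks.

Every $v\in V$ has an *entry*
$$x_v=\max\Big(\tfrac14,\ \min\big(\tfrac34,\ \lambda_{p(v)}(b_v)\big)\Big).\tag{1}$$
Let $u$ range over the successors of $v$. If $v\in V_E$ then $b_v=\max_u x_u$, and if $v\in V_A$ then $b_v=\min_u x_u$. If $v\in V_R$, we put
$$\mathrm{lo}_v=\min_u x_u,\qquad \mathrm{hi}_v=\max_u x_u,\qquad \mathrm{av}_v=\sum_u\delta(v)(u)\,x_u .$$
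We then set $a_{v,d+2}=\mathrm{av}_v$ and, for $1\le i\le d+1$,
$$a_{v,i}=\begin{cases}\max\big(\mathrm{down}_i(\mathrm{hi}_v),\ a_{v,i+1}\big)&\text{if $i$ is odd,}\\[2pt] \min\big(\mathrm{up}_i(\mathrm{lo}_v),\ a_{v,i+1}\big)&\text{if $i$ is even.}\end{cases}\tag{2}$$
Finally,
$$b_v=\max\Big(\mathrm{down}_0(\mathrm{av}_v),\ \min\big(\mathrm{up}_0(\mathrm{av}_v),\ a_{v,1}\big)\Big).\tag{3}$$

The coins in (2) are shared. For $2\le i\le d+1$, with $\rho_i=P_i/P_{i-1}$, we realise them as
$$\mathrm{up}_i(\mathrm{lo}_v)=(1-\rho_i)\,\mathrm{lo}_v+\rho_i\,\mathrm{up}_{i-1}(\mathrm{lo}_v),\tag{4}$$
and likewise for $\mathrm{down}_i(\mathrm{hi}_v)$.

To read these equations as a game, say that a player *pays* $P_i$ by accepting to lose at once with probability $P_i$. Equation (1) lets either player resign, and then tosses the coin of the plain gadget. Equation (3) lets either player pay $P_0$ to have the successor drawn from $\delta(v)$. If neither does, (2) offers the right to choose the successor to Eve and Adam in turn, at the falling prices $P_1,P_2,\dots$

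**Assumptions on the probabilities.** Let $0<\varepsilon\le\frac14$. We assume
$$2n\,2^L P_0\le\varepsilon,\tag{$A_0$}$$
$$\sum_{i=c+1}^{d+1}(n_i+r)\,P_i\le\frac{P_c}{4}\qquad\text{for all }0\le c\le d.\tag{$A_1$}$$
The first assumption makes all payments negligible until the play settles in its final component. The second makes the least index on a simple cycle outweigh all the others. Note that $(A_1)$ involves neither $L$ nor $\varepsilon$.

For $x\in[0,1]^V$, let $F(x)_v$ be the right-hand side of (1), evaluated through the equations above.

**Property 2.**

1. *The game $\mathfrak R(G)$ is stopping. Let $x^*$ be the vector of values of its entries. Then $x\le F(x)$ implies $x\le x^*$, and $x\ge F(x)$ implies $x\ge x^*$.*
2. *For $v\in V_R$, the numbers $a_{v,i}$ and $b_v$ lie in $[\mathrm{lo}_v,\mathrm{hi}_v]$.*
3. *For $v\in V_R$ and $1\le c\le d$,*
$$a_{v,1}\ge\min\big(\mathrm{up}_c(\mathrm{lo}_v),\mathrm{down}_{c+1}(\mathrm{hi}_v)\big)\quad\text{if $c$ is even,}$$
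$$a_{v,1}\le\max\big(\mathrm{down}_c(\mathrm{hi}_v),\mathrm{up}_{c+1}(\mathrm{lo}_v)\big)\quad\text{if $c$ is odd.}$$

*Proof.* (1) A play that avoids the sinks passes infinitely often through coins $\lambda_{p(v)}(b_v)$, each of which stops it with probability at least $P_d$. The map $F$ is monotone and contracts the maximum norm by the factor $1-P_d$. By Theorem 1 its fixed point is $x^*$. Iterating $F$ from $x$ gives both implications.

(2) For $a_{v,i}$, use downward induction on $i$. The number $b_v$ lies between $a_{v,1}$ and $\mathrm{av}_v$.

(3) Let $c$ be even. Then $a_{v,c+1}\ge\mathrm{down}_{c+1}(\mathrm{hi}_v)$. For $i\le c$ we have $P_i\ge P_c$, so $a_{v,i}\ge\min(\mathrm{up}_c(\mathrm{lo}_v),a_{v,i+1})$. The claim follows, and the odd case is dual. ∎

We now look for a vector $x\le F(x)$ just below $\frac14+\frac\nu2$. It will combine two potentials: a coarse one for moves between components, and a fine one for moves inside them.

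**End components.** Fix a memoryless strategy of Eve that is optimal in $G$ from all vertices. Let $H$ be the graph obtained by deleting the edges of Eve that it does not use.

An *end component* [10] is a set $C$ that induces in $H$ a strongly connected graph with at least one edge, and that contains all successors of its random vertices. The union of two intersecting end components is again one. We call $C$ *good* if every end component contained in $C$ has an even least priority.

**Property 3.** *We have $\nu(v)\le\nu(u)$ for every edge $(v,u)$ of $H$ with $v\notin V_R$, and $\nu(v)=\sum_u\delta(v)(u)\nu(u)$ for $v\in V_R$. On every end component $\nu$ is constant. If this constant is positive, the component is good.*

*Proof.* The first sentence holds because Eve's strategy is optimal and the parity objective ignores finite prefixes. It implies that if $v$ maximises $\nu$ on an end component, then so do its successors in that component. Hence $\nu$ is constant there.

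Suppose that an end component has an odd least priority, attained at $v_0$. Adam can stay in the component and follow shortest paths to $v_0$. Then $v_0$ recurs almost surely, so $\nu=0$ on the component. ∎

The *blocks* of a set $U\subseteq V$ are the maximal end components contained in $U$, together with the singletons of the remaining vertices of $U$. These remaining vertices are called *transient in $U$*. The next property expresses the standard fact that collapsing the maximal end components leaves no recurrent behaviour.

**Property 4.** *The blocks of $U$ can be numbered $K_1,\dots,K_k$ so that for all $v\in K_j$:*

- (a) *if $v\notin V_R$, every edge of $H$ from $v$ into $U$ ends in $K_1\cup\dots\cup K_j$, and it can end in $K_j$ only if $K_j$ is an end component;*
- (b) *if $v\in V_R$ is transient, it has a successor outside $K_j\cup\dots\cup K_k$.*

*Proof.* Suppose $K_1,\dots,K_{j-1}$ have been chosen, and let $W$ be the union of the other blocks. If a random vertex of $W$ has a successor outside $W$, it is transient, and we take it as $K_j$.

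Otherwise, let $S$ be a bottom strongly connected component of the graph induced by $H$ on $W$. If $S$ contains an edge, it is an end component. The block containing it is strongly connected and lies in $W$, so that block equals $S$. If $S$ contains no edge, it is a single vertex without successors in $W$, which must be transient and not random. In both cases $S$ is a block, and $K_j=S$ satisfies (a) and (b). ∎

**The coarse potential.** The probability of making progress from one block to another may be small. This is where $L$ enters.

**Property 5.** *There is a function $h:V\to[0,(n-1)2^L]$, constant on the blocks of $V$, such that:*

- *$h(u)\ge h(v)+1$ if $v\notin V_R$ and the edge $(v,u)$ of $H$ leaves the block of $v$;*
- *$\sum_u\delta(v)(u)h(u)\ge h(v)+1$ if $v\in V_R$ is transient in $V$.*

*Proof.* Apply Property 4 to $U=V$. Let $\Delta_j=D_v$ if $K_j$ consists of a transient random vertex $v$, and let $\Delta_j=1$ otherwise. Put
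$$h(K_k)=0,\qquad h(K_{j-1})=\Delta_j\,\big(h(K_j)+1\big).$$
By downward induction, $h(K_j)\le(k-j)\prod_{i>j}\Delta_i\le(n-1)2^L$. The first item follows from (a). By (b), a transient random vertex in $K_j$ moves to an earlier block with probability at least $1/\Delta_j$. As $h\ge0$, the expectation of $h$ after this move is at least $h(K_{j-1})/\Delta_j=h(K_j)+1$. ∎

**The fine potential.** Inside a good end component $C$, Eve relies on the auction. A *bidding plan* gives each random vertex $v\in C$ a successor $s(v)$ and an even number $c(v)$ with $\min p(C)\le c(v)\le d$. The intention is that Eve waits for the price $P_{c(v)+1}$ and then buys the move to $s(v)$.

A plan defines a labelled multigraph $\widehat C$ on $C$ with three kinds of arcs:

- for $v\notin V_R$, each edge of $H$ from $v$ into $C$, with label $p(v)$;
- for $v\in V_R$, an *Adam arc* to each successor, with the two labels $p(v)$ and $c(v)$;
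- for $v\in V_R$, an *Eve arc* to $s(v)$, with the two labels $p(v)$ and $c(v)+1$.

The following property is the form in which we use the idea of [6].

**Property 6.** *Every good end component $C$ has a bidding plan for which the least label on each cycle of $\widehat C$ is even.*

*Proof.* We use induction on $|C|$. Let $v_0\in C$ have the least priority $c$, which is even. Number the blocks of $U=C\setminus\{v_0\}$ as in Property 4. On the blocks that are end components, use the plans given by induction.

For a random vertex $v$ that is transient in $U$, let $c(v)=c$ and let $s(v)$ be a successor given by (b). This successor lies in $C$, so it is $v_0$ or belongs to an earlier block. If $v_0$ is random, let $c(v_0)=c$ and choose $s(v_0)$ arbitrarily.

All labels are at least $c$. A cycle that visits $v_0$, or takes an Adam arc from a transient vertex, carries the label $c$. Along any other cycle the block number never increases, and it decreases on leaving a transient vertex. Such a cycle therefore lies in a single block that is an end component, and induction applies. ∎

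Give the label $i$ the weight $w_i=P_i/4$ if $i$ is even, and $w_i=-P_i$ if $i$ is odd. The weight of an arc is the sum of the weights of its labels.

**Property 7.** *For such a plan there is a function $y:C\to[-P_0/4,0]$ with $y(v)\le w+y(u)$ for every arc from $v$ to $u$ of weight $w$.*

*Proof.* A simple path or cycle carries the label $i$ at most $n_i+r$ times. By Property 6 and $(A_1)$, every simple cycle has nonnegative weight. By $(A_1)$ with $c=0$, every simple path has weight at least $-P_0/4$. Let $y(v)$ be the least weight of a finite path from $v$, the empty path included. ∎

**Combining the potentials.** Define $y$ in this way on each maximal end component where $\nu>0$, and put $y=0$ elsewhere. Let
$$x_v=\frac14+\frac{\nu(v)}2-2P_0\big((n-1)2^L-h(v)\big)+y(v).$$
By $(A_0)$,
$$0\le\frac14+\frac{\nu(v)}2-\varepsilon\le x_v\le\frac14+\frac{\nu(v)}2\le\frac34 .\tag{5}$$

**Property 8.** *We have $x\le F(x)$.*

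Resigning keeps all values away from $0$ and $1$. A coin of index $i$ is then worth $\Theta(P_i)$, however small $\varepsilon$ is.

*Proof.* For $t\in[0,\frac34]$ we have
$$\mathrm{up}_i(t)\ge t+P_i/4,\qquad \mathrm{down}_i(t)\ge t-P_i .$$
By (5) and Property 2(2), all arguments of these maps lie in $[0,\frac34]$.

If $\nu(v)=0$, then $x_v\le\frac14\le F(x)_v$. Suppose $\nu(v)>0$. By (1) and (5), it suffices to prove
$$b_v+w_{p(v)}\ge x_v.\tag{6}$$
By $(A_1)$ we have $w_{p(v)}\ge-P_0/4$. Below, blocks are those of $V$, and we use Properties 3, 5 and 7.

*Case 1: $v\notin V_R$.* It suffices to show $x_u+w_{p(v)}\ge x_v$ for every edge $(v,u)$ of $H$. If the edge stays in a block, that block is an end component with $\nu>0$, and $x_u-x_v=y(u)-y(v)\ge-w_{p(v)}$. Otherwise $x_u-x_v\ge2P_0-P_0/4\ge-w_{p(v)}$.

*Case 2: $v\in V_R$ is transient.* Then $\mathrm{av}_v\ge x_v+2P_0-P_0/4$. By (3), $b_v\ge\mathrm{av}_v-P_0\ge x_v+3P_0/4$, which gives (6).

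*Case 3: $v\in V_R$ lies in an end component.* All its successors lie in the same block, so $\mathrm{hi}_v-\mathrm{lo}_v\le P_0/4$. Hence $\mathrm{up}_0(\mathrm{av}_v)\ge\mathrm{hi}_v\ge a_{v,1}$, and (3) gives $b_v\ge a_{v,1}$. By Property 2(3),
$$b_v\ge\min\big(\mathrm{lo}_v+w_{c(v)},\ x_{s(v)}+w_{c(v)+1}\big).$$
The Adam arcs from $v$ show that the first term is at least $x_v-w_{p(v)}$. The Eve arc shows the same for the second term. ∎

**Theorem 2.** *Under $(A_0)$ and $(A_1)$, the game $\mathfrak R(G)$ is stopping, and for all $v\in V$,*
$$\Big|x^*_v-\Big(\frac14+\frac{\nu(v)}2\Big)\Big|\le\varepsilon .$$

*Proof.* Properties 2(1) and 8, together with (5), give the lower bound on $x_v^*$.

For the upper bound, exchange Eve with Adam, even with odd, and $t$ with $1-t$. This exchanges $\mathrm{up}_i$ with $\mathrm{down}_i$, and $\mathrm{lo}_v$ with $\mathrm{hi}_v$. The right-hand sides of (1) and (3) are medians of three numbers, so they keep their form. The auction was used only through Property 2, which is symmetric, and the assumptions do not distinguish parities. The same argument, starting from an optimal strategy of Adam, therefore gives $1-x_v^*\ge\frac14+\frac{1-\nu(v)}2-\varepsilon$. ∎

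**Transition probabilities.** Take $\varepsilon=2^{-2L-4}$ and $P_i=2^{-(k_0+\dots+k_i)}$, where
$$k_0=3L+5+\lceil\log n\rceil,\qquad k_i=3+\lceil\log(n_i+r+1)\rceil\quad(1\le i\le d+1).$$
Then $(A_0)$ holds. We also have $(n_i+r)P_i\le P_{i-1}/8$ and $P_i\le P_{i-1}/8$. The sum in $(A_1)$ is thus at most $P_c/7$, so $(A_1)$ holds.

**Theorem 3.** *For every stochastic parity game with rational probabilities, $\mathfrak R(G)$ is a stopping simple stochastic game, computable in polynomial time. It has $O(n+rd)$ vertices, $O(m+rd)$ edges and size*
$$O\big(m\log n+nL+nd\log(2+r+n/d)\big).$$
*In particular its size is $O(m\log n+n(L+d\log n))$, which is $O(n\cdot\mathrm{size}(G))$. Moreover:*

1. *$\nu(v)$ is the fraction with denominator at most $2^L$ nearest to $2x_v^*-\frac12$.*
2. *Add a random vertex that moves to $v_{\rm win}$ with probability $2\varepsilon$, and otherwise to the entry of $v$. Its value is at least $\frac12$ if and only if $\nu(v)\ge\frac12$.*
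3. *Take a memoryless strategy of either player that is optimal from all vertices of $\mathfrak R(G)$. Its choices at the vertices $b_v$, for $v$ owned by that player, form an optimal strategy in $G$.*

*Proof.* The numbers of vertices and edges are clear from the construction. By concavity of the logarithm,
$$B:=\sum_{i=0}^{d+1}k_i=O\big(L+\log n+d\log(2+r+n/d)\big).$$
Each vertex of $G$ contributes a constant number of coins with $O(B)$ bits each. A random vertex also contributes the two chains (4), with $O(B)$ bits in total. The copy of $\delta$ takes $O(m+nL)$ bits, and the graph takes $O((m+rd)\log n)$ bits. Since $r\le n$, we have $r\log n=O(n\log(2+r))$, and the size bound follows.

(1) By Theorem 2, $2x_v^*-\frac12$ is within $2^{-2L-3}$ of $\nu(v)$. Distinct fractions with denominators at most $2^L$ differ by at least $2^{-2L}$. Now apply Property 1.

(2) The new vertex has value $x_v^*+2\varepsilon(1-x_v^*)$, which is increasing in $x_v^*$. If $\nu(v)\ge\frac12$, then $x_v^*\ge\frac12-\varepsilon$, and this value exceeds $\frac12$. Otherwise $\nu(v)\le\frac12-2^{-L-1}$ by Property 1. Then $x_v^*\le\frac12-3\varepsilon$, and the value is below $\frac12$.

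(3) Let $G'$ be $G$ with the player restricted to the stated choices, and let $\nu'$ be its value vector. With the same $P_i$, the game $\mathfrak R(G')$ is $\mathfrak R(G)$ without some edges of that player which the optimal strategy does not use. So the two have the same values. Applying Theorem 2 to both gives $|\nu(v)-\nu'(v)|\le4\varepsilon<2^{-2L}$. By Property 1, $\nu'=\nu$. ∎

If all probabilities of $G$ are $1/2$, replacing each coin $2^{-k}$ by $k$ fair coins gives a fair-coin game with $O(n(r+d\log n))$ vertices. If $r=0$, then $B=O(n)$, so writing only exponents gives size $O(m\log n)$, as in [4].

## 4 The cost of reducing parity games to simple stochastic games

We now compare Theorem 3 with the plain gadget of [3, 4], and then with all reductions that work vertex by vertex.

Let $\mathcal G(n,d,L)$ be the class of stochastic parity games with at most $n$ vertices, priorities in $\{1,\dots,d\}$, and $\prod_vD_v\le2^L$. Successors are listed in some order. The *type* of a vertex consists of its owner, its priority, its out-degree and, if it is random, its list of probabilities.

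A *gadget* is a finite stochastic arena with rational probabilities that has one entry, the two sinks, and one exit for each successor. Given a gadget for each type, the *image* of a game contains a copy of the appropriate gadget for each vertex. Each exit has a single edge, leading to the entry of the corresponding successor.

A *local reduction* for $\mathcal G(n,d,L)$ consists of such gadgets and a threshold $\theta$, all of which may depend on $n,d,L$. For every game in the class, a vertex must have value at least $\frac12$ exactly when its entry has value at least $\theta$ in the image.

Our construction is a local reduction if we take $k_i=3+\lceil\log(2n+1)\rceil$ for $i\ge1$, and $\theta=\frac12-\varepsilon$. Its size is still $O(m\log n+n(L+d\log n))$.

### 4.1 The plain gadget is cubic

In the plain gadget, the entry of a vertex of priority $i$ stops the play in favour of the player of $i$ with some probability $Q_i\in(0,1)$. Otherwise the original move takes place. This is the form used in [3]. In [4] the coin is repeated on each incoming edge.

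**Theorem 4.** *Let $d\ge3$ and $L\ge1$. If the plain gadget is a local reduction for $\mathcal G(n,d,L)$, then $Q_d\le2^{-(d-2)L}$. When $L<n$, this holds even if correctness is required only on games whose random vertices are fair coins.*

*Proof.* For $i<d$, let $T_i$ be the following game. A random vertex $u$ of priority $i+1$ moves to a vertex of priority $i$ with probability $2^{-L}$, and otherwise loops. The vertex of priority $i$ returns to $u$. The player of $i$ wins $T_i$ almost surely.

Let $\pi_i$ be the probability that this player wins the image from the entry of $u$. In each round from that entry, the play stops in this player's favour with probability at most $2^{-L}Q_i$, and in the opponent's favour with probability at least $Q_{i+1}$. Hence
$$\frac{\pi_i}{1-\pi_i}\le\frac{2^{-L}Q_i}{Q_{i+1}} .$$
For $i\le d-2$, correctness on $T_i$ and $T_{i+1}$ gives $\pi_i+\pi_{i+1}>1$, so the product of their two odds exceeds $1$. Thus $Q_{i+2}<2^{-2L}Q_i$, and the bound follows.

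For fair coins, replace $u$ by a row of $L$ coins of priority $i+1$, each of which either advances or returns to the first. The same estimates hold. ∎

A game with $\Omega(n)$ vertices of priority $d$ therefore has an image of size $\Omega(ndL)$. For fair coins and $d$ proportional to $n$, this is $\Omega(n^3)$, whereas Theorem 3 gives $O(n^2\log n)$.

The conclusion is the same if one asks, as in [3], that every optimal strategy of the image be optimal in the original game. Letting Eve choose between $T_i$ and $T_{i+1}$ again forces $\pi_i+\pi_{i+1}>1$, and changes $n$ and $L$ only by constant factors.

### 4.2 A matching bound for local reductions

Fix a local reduction for $\mathcal G(n,d,L)$, with $n\ge6$ and $d\ge2$, and put $\ell=\lfloor L/6\rfloor$. We test it on cycles assembled from *letters* $i\in\{1-\ell,\dots,d\}$.

- For $i\ge1$, the letter $i$ is a vertex of Eve with priority $i$ and one successor.
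- For $i\le0$, it is a random vertex of priority $1$. With probability $4^{-(i+\ell)}$ it moves to a private absorbing vertex won by the player of $i$. Otherwise it continues along the cycle.

We say that Eve *wins* a cycle if its first vertex has value at least $\frac12$, and that Adam wins it otherwise.

Let $f_i(t)$ be the value of the image of the letter $i$ when the exit that continues along the cycle pays $t$. By Theorem 1, $f_i$ is a maximum of minima of finitely many maps $t\mapsto\alpha t+\beta$. Here $\alpha$ and $\beta$ are the probabilities of reaching that exit and $v_{\rm win}$ under a pair of memoryless strategies. So $f_i$ is monotone, 1-Lipschitz and piecewise affine.

The least solution of the local equations can be computed one gadget at a time. Hence the first entry in the image of a cycle $(i_1,\dots,i_k)$ has as its value the least fixed point $z$ of $f=f_{i_1}\circ\dots\circ f_{i_k}$. The function $f(t)-t$ is nonincreasing, positive on $[0,z)$, and zero at $z$. Therefore
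$$f(\theta)\ge\theta\ \text{ if Eve wins the cycle},\qquad f(\theta)\le\theta\ \text{ if Adam does.}\tag{7}$$
Applied to one-letter cycles, this gives $f_i(\theta)=\theta+(-1)^i\omega_i$ with $0\le\omega_i\le1$.

**Property 9.** *For $1\le i\le d$ we have $\omega_i\le2^{-\ell}(n-1)^{1-i}$.*

Intuitively, the random letters act as $\ell$ additional priorities, all more significant than the real ones.

*Proof.* Consider a cycle consisting of $N$ letters $i+1$ followed by one letter $i$. Suppose it belongs to the class and is won by the player of $i$. We claim that $\omega_i\ge N\omega_{i+1}$.

Assume that $\omega_{i+1}>0$ and that $i$ is even; the odd case is symmetric. Start from $f_i(\theta)=\theta+\omega_i$ and apply $f_{i+1}$ a total of $N$ times. By (7), the result is at least $\theta$. If one of the $N$ arguments were at most $\theta$, all later numbers would be at most $\theta-\omega_{i+1}$, a contradiction. So each argument exceeds $\theta$, and each application subtracts at least $\omega_{i+1}$. This proves the claim.

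For $1\le i<d$ we may take $N=n-1$. For $i\le0$ we take $N=2$. That game has at most six vertices, and the product of its denominators is at most $4^{3\ell}\le2^L$. If $i=0$, the play can leave the cycle only at the letter $0$, so Eve wins. If $i<0$, put $q=4^{-(i+\ell)}$. A round leaves the cycle at a letter $i+1$ with probability at most $q/2$, and at the letter $i$ with probability at least $(1-q/2)q>q/2$. So the player of $i$ wins.

Chaining these inequalities, starting from $\omega_{1-\ell}\le1$, gives the result. ∎

For $i\ge1$, let $g_i$ be the sum of $\log D_u$ over the random vertices $u$ of the gadget of the letter $i$. Writing this gadget takes at least $g_i$ bits. We now show that short gadgets cannot have very small effects.

**Property 10.** *For every even $e$ with $2\le e\le d$, we have $\omega_e+\omega_{e-1}\ge2^{-3g_e-g_{e-1}}$.*

*Proof.* Let $z^+$ and $z^-$ be the least fixed points of $f_e$ and of $f_{e-1}\circ f_e$. Eve wins the cycle $(e)$ and Adam wins the cycle $(e-1,e)$, so $z^-<\theta\le z^+$. By Property 1, the denominators of $z^+$ and $z^-$ are at most $2^{g_e}$ and $2^{g_e+g_{e-1}}$. Hence
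$$z^+-z^-\ge2^{-2g_e-g_{e-1}} .$$

On $[0,z^+)$ we have $f_e(t)>t$. No affine piece there has $\alpha=1$, since that would force $\beta=0$. Put $\gamma=2^{-g_e}$. By Property 1, all slopes of $f_e$ on $[0,z^+]$ are at most $1-\gamma$. Thus $f_e(\theta)\ge z^+-(1-\gamma)(z^+-\theta)$, that is,
$$\omega_e\ge\gamma\,(z^+-\theta).$$
Since $f_e(\theta)\ge\theta$, we also have
$$\theta-\omega_{e-1}\le f_{e-1}(f_e(\theta))\le z^-+(1-\gamma)(\theta-z^-),$$
that is, $\omega_{e-1}\ge\gamma(\theta-z^-)$. Adding the two bounds proves the claim. ∎

**Theorem 5.** *Let $n\ge6$ and $d\ge2$, and let $e$ be the largest even number not exceeding $d$. Every local reduction for $\mathcal G(n,d,L)$ satisfies*
$$3g_e+g_{e-1}\ \ge\ \lfloor L/6\rfloor+(e-2)\log(n-1)-1 .$$
*Consequently, if a game in the class has $m$ edges and $\Omega(n)$ vertices of each of the types of the letters $e-1$ and $e$, then its image has size*
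$$\Omega\big(m\log n+n(L+d\log n)\big).$$

*Proof.* Property 9 gives $\omega_e+\omega_{e-1}\le2^{1-\ell}(n-1)^{2-e}$. Comparing with Property 10 yields the first inequality.

The probabilities of the image take $\Omega(n(g_e+g_{e-1}))$ bits. The image also has at least $m$ edges and $\Omega(n)$ vertices, so its graph takes $\Omega(m\log n)$ bits. Since $m=\Omega(n)$, this last term absorbs the additive constants in the first inequality. ∎
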